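# Generalized reference priors for non-regular models: jump measures, Poisson limits and Finsler volumes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference prior theory selects the prior under which a large sample brings the most information about the parameter. In regular models, the Jeffreys prior remains the answer when Shannon's information is replaced by any member of a wide class of $f$-divergence informations. We solve the same problem for models whose likelihood jumps, with any number of non-regular and regular parameters and an arbitrary sample space. The main step is a differentiation theorem: every model that is Lipschitz in total variation has, at almost every parameter, a Poisson hyperplane limit experiment. This experiment is described by a jump measure, which takes the place of the Fisher information. Under two-sided bounds on the Hellinger distance, we deduce the limit of the generalized mutual information, the existence and uniqueness of the reference prior, and a formula for it. For Shannon's information, we also obtain the minimax redundancy with its constant term and the convergence of the exact maximizers. In these models the divergence changes the prior. In noiseless classification, the reference priors form an analytic path from the Holmes–Thompson volume to the Busemann–Hausdorff volume of the total variation metric.

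## 1. Introduction

A Bayesian analysis needs a prior even when little is known about the parameter. Bernardo [4] proposed to take the one that asymptotically maximizes the mutual information between the parameter and the sample. Clarke and Barron [8] proved that, in regular models, this reference prior is the Jeffreys prior, and that it also determines the minimax redundancy.

Other divergences can measure the same dependence [11, 14]. Van Biesbroeck [20] interpreted mutual information as a global sensitivity index and defined a generalized reference prior for each dissimilarity measure. For $f$-divergences governed by a power $x^\beta$ near zero, $0<|\beta|<1$, he computed the limit of the information in smooth log-concave models. The maximizer is again the Jeffreys prior. Two questions remain. What are the generalized reference priors when there is no Fisher information? Does the divergence then matter?

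Explicit answers are known in particular non-regular families. Ghosal and Samanta [10] treated Shannon's information for one-parameter models with discontinuous densities. Ghosal [9] added regular parameters, and Hashimoto [12] treated $\alpha$-divergences for a support parameter accompanied by a regular one. Berger, Bernardo and Sun [3] expressed the one-parameter Shannon reference prior as a limit, and evaluated it in several examples. To our knowledge, no general existence theorem covers several non-regular parameters, even for Shannon's information.

This paper proves such a theorem. Its basic hypotheses only involve distances between the laws of one observation. They do not require smooth pieces, smooth discontinuity surfaces, or the existence of a limit experiment. Theorem 1 derives the limit experiment from a Lipschitz condition. Theorem 2 gives the generalized reference priors, and Theorem 3 extends the minimax theorem of Clarke and Barron. Theorem 4 identifies the two ends of the range $-1<\beta<1$, in classification models, with the two classical volumes of Finsler geometry.

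Section 2 sets the framework and Section 3 explains the approach. Section 4 contains the assumptions, the results, their discussion and the proofs. Section 5 concludes. Appendix A shows that a reference prior can fail to exist without the Lipschitz condition.

## 2. Bayesian framework

### 2.1. Notations and definitions

The parameter set $\Theta\subset\mathbb R^d$ is open. One observation has a jointly measurable density $\ell(y|\theta)$ with respect to a $\sigma$-finite measure $\mu$ on a measurable space $\mathcal Y$. We write

$$\ell_\theta=\ell(\cdot|\theta),\qquad s_\theta=\sqrt{\ell_\theta},\qquad h(\theta,\theta')=\|s_\theta-s_{\theta'}\|_{L^2(\mu)}.$$

Under $\mathbb P_\theta$, the sample $\mathbf Y=(Y_1,\dots,Y_k)$ has law $\mathbb P_{\mathbf Y|\theta}$, with density $\ell_k(\mathbf y|\theta)=\prod_i\ell(y_i|\theta)$. If the parameter $T$ has prior $\pi$, the marginal law $\mathbb P_{\mathbf Y}$ has density $p_{\mathbf Y}=\int\ell_k(\cdot|\theta)\,d\pi(\theta)$.

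We identify a prior with its Lebesgue density when it has one. The symbol $|\cdot|$ denotes a Euclidean norm, a Lebesgue measure or a determinant, and $\mathcal H^{d-1}$ is Hausdorff measure. Positive constants $c,C$ may change from line to line.

### 2.2. Generalized mutual information

**Definition 1.** Suppose that $\gamma'=\lim_{x\to\infty}f(x)/x$ is finite. For laws $P,Q$ with densities $p,q$, set $D_f(P\|Q)=\int_{q>0}f(p/q)\,q+\gamma'P(q=0)$. The $f$-divergence mutual information is

$$I_{D_f}(\pi|k)=\int D_f(\mathbb P_{\mathbf Y}\|\mathbb P_{\mathbf Y|\theta})\,d\pi(\theta).$$

This is the definition of [20], with the usual term for the singular part. Shannon's information $I(\pi|k)$ corresponds to $f=-\log$.

Let $\mathcal P$ be the class of possibly improper priors with a locally bounded density. Let $\pi_K$ denote the normalized restriction of $\pi$ to $K$.

**Definition 2.** An a.e. positive $\pi^*\in\mathcal P$ is a $D_f$-reference prior with rate $\varphi(k)$ if, for every compact $K\subset\Theta$ and every $\pi\in\mathcal P$ with $\pi(K)>0$,

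$$\lim_{k\to\infty}\varphi(k)\big(I_{D_f}(\pi^*_K|k)-I_{D_f}(\pi_K|k)\big)\ge0 .$$

Definition 3 of [20] requires this inequality on one covering family of compact sets. As in [3], we require it on all of them.

## 3. Motivation for a jump measure

### 3.1. A review of non-regular likelihood ratios

For the uniform law on $[0,\theta]$, the likelihood ratio between $\theta+w/k$ and $\theta$ converges to $e^{-w/\theta}\mathbf 1\{w>-\theta E\}$, where $E$ is standard exponential. The scale is $1/k$, and the limit is determined by a Poisson point.

Poisson limits are known for piecewise smooth densities [13, Chapter V], [17], and for regressions with discontinuous errors [7]. The idea of reading the constant term of Shannon's information from such a limit comes from [10]. These works start from a description of the discontinuities. For regular models, Le Cam showed that pointwise smoothness can be dispensed with: a Lipschitz bound in Hellinger distance gives differentiability in quadratic mean almost everywhere [15]. We look for the corresponding statement in total variation.

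### 3.2. A natural substitute for the score

A Lipschitz map into $L^1$ may be nowhere differentiable, as the uniform model shows. However, for almost every $y$, the function $\theta\mapsto\ell(y|\theta)$ has bounded variation. Such a function has a rectifiable jump set, which looks like a hyperplane at small scales. In a window of size $1/k$, a sample of size $k$ should therefore produce a Poisson process of hyperplanes, each marked by the ratio of the likelihoods on its two sides.

The use of bounded variation to differentiate maps into $L^1$ is due to Cheeger and Kleiner [6], who approximate the induced metric by half-space cuts. We borrow that idea, as well as their use of measure differentiation to discard the bad part of the variation. A statistical experiment contains more than its metric, so we also have to track the jump ratios and all joint likelihood ratios.

## 4. Generalized reference priors for non-regular models

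### 4.1. Definitions and model assumptions

**Assumption 1.** The map $\theta\mapsto\ell_\theta$ is locally Lipschitz from $\Theta$ to $L^1(\mu)$.

Under this assumption, $g_y=\ell(y|\cdot)$ belongs to $BV_{\rm loc}(\Theta)$ for $\mu$-a.e. $y$ (see Section 4.4). Let $\mathcal J_y$ be its approximate jump set. At a point of $\mathcal J_y$, let $g_y^+>g_y^-\ge0$ be the two traces, and let $\nu_y$ be the unit normal pointing towards the lower one. Put $\mathbb M=S^{d-1}\times[0,1)$.

**Definition 3 (Jump measure).** The measures $\sigma_\theta$ on $\mathbb M$ are defined, for a.e. $\theta$, by the following identity for all measurable $\phi\ge0$:

$$\int_\Theta\int_{\mathbb M}\phi(\theta,\nu,r)\,d\sigma_\theta\,d\theta=\int_{\mathcal Y}\int_{\mathcal J_y}\phi\Big(\theta,\nu_y,\frac{g_y^-}{g_y^+}\Big)\,g_y^+\,d\mathcal H^{d-1}(\theta)\,d\mu(y).\tag{1}$$

We prove below that $\sigma_\theta$ exists and that $\int(1-r)\,d\sigma_\theta$ is locally bounded. Its total mass may be infinite.

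For $(\nu,r,t)\in\mathbb M\times\mathbb R$, define the step function

$$e_{\nu,r,t}(w)=\begin{cases}1&\text{if }\langle w,\nu\rangle<t,\\ r&\text{otherwise.}\end{cases}$$

Let $(\nu_i,r_i,t_i)$ be a Poisson process with intensity $e_{\nu,r,t}(0)\,d\sigma_\theta\,dt$, and let $e_i$ be the associated step functions. Set

$$\Lambda_\theta(w)=\exp\Big(\int(1-r)\langle w,\nu\rangle\,d\sigma_\theta\Big)\prod_i\frac{e_i(w)}{e_i(0)}.\tag{2}$$

The product converges a.s., because $\mathbb E\sum_i|e_i(w)/e_i(0)-1|\le|w|\int(1-r)\,d\sigma_\theta$.

We now split the parameter as $\theta=(\xi,\eta)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, where either dimension may be zero. For $w=(u,v)$, put

$$\rho(w)=|u|+|v|^2,\qquad \delta_kw=(u/k,\;v/\sqrt k),\qquad \kappa=d_1+d_2/2.$$

**Assumption 2.** For every compact $K\subset\Theta$, there is $L$ such that

$$L^{-1}\rho(\theta-\theta')\le h^2(\theta,\theta')\le L\rho(\theta-\theta')\qquad(\theta,\theta'\in K).$$

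Thus $\xi$ is the non-regular parameter and $\eta$ is the regular one.

**Assumption 3.** We have $f(x)=\gamma+\gamma'x+f_0(x)$, where $f_0$ is measurable, locally bounded on $(0,\infty)$, and $O(x^b)$ at infinity for some $b<1$. As $x\to0$, one of the following holds:

- $f_0(x)=\alpha x^\beta+o(x^\beta)$, with $0<|\beta|<1$ and $\alpha\beta<0$;
- $f_0(x)=-\log x+o(1)$, in which case we set $\beta=0$.

The last assumption is needed only when $\beta\le-1/(2d+1)$.

**Assumption 4.** For every compact $K\subset\Theta$,

$$\limsup_{k\to\infty}\ \sup_{\theta\in K}\int\operatorname*{ess\,sup}_{w\in[-1,1]^d}\ell_k(\mathbf y|\theta+\delta_kw)\,d\mu^{\otimes k}(\mathbf y)<\infty.$$

### 4.2. Results

In the first theorem, convergence means convergence of finite-dimensional distributions under $\mathbb P_\theta$.

**Theorem 1.** *Suppose Assumption 1.*

*(i) For a.e. $\theta$, the process $w\mapsto\ell_k(\mathbf Y|\theta+w/k)/\ell_k(\mathbf Y|\theta)$ converges to $\Lambda_\theta$.*

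*(ii) Suppose also Assumption 2. For a.e. $\theta$, the model is differentiable in quadratic mean in $\eta$, with positive definite information matrix $\mathcal I(\theta)$. Moreover, $Z_k(w)=\ell_k(\mathbf Y|\theta+\delta_kw)/\ell_k(\mathbf Y|\theta)$ converges to*

$$Z(u,v)=\Lambda_\theta(u,0)\,\exp\big(\langle v,\zeta\rangle-\tfrac12v^T\mathcal I(\theta)v\big),$$

*where $\zeta\sim\mathcal N(0,\mathcal I(\theta))$ is independent of $\Lambda_\theta$.*

Define

$$V_\theta=\int_{\mathbb R^d}Z(w)\,dw,\qquad J_\beta(\theta)=\big(\mathbb EV_\theta^\beta\big)^{-1/\beta},\qquad J_0(\theta)=e^{-\mathbb E\log V_\theta}.$$

Let $W_\theta=\int_{\mathbb R^{d_1}}\Lambda_\theta(u,0)\,du$, with $W_\theta=1$ if $d_1=0$. A Gaussian integration gives

$$J_\beta(\theta)=\Big(\frac{(1-\beta)^{1/\beta}}{2\pi}\Big)^{d_2/2}\,|\mathcal I(\theta)|^{1/2}\,\big(\mathbb EW_\theta^\beta\big)^{-1/\beta},\tag{3}$$

where the value at $\beta=0$ is obtained by continuity.

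**Theorem 2.** *Suppose Assumptions 1 to 3, and Assumption 4 if $\beta\le-1/(2d+1)$. Then $J_\beta$ and $1/J_\beta$ are locally essentially bounded. For every probability $\pi$ with a bounded density on a compact $K\subset\Theta$,*

$$\lim_{k\to\infty}k^{\kappa\beta}\big(I_{D_f}(\pi|k)-\gamma-\gamma'\big)=\alpha\int_K\pi^{1+\beta}J_\beta^{-\beta}\,d\theta\qquad(\beta\ne0),\tag{4}$$

$$\lim_{k\to\infty}\big(I_{D_f}(\pi|k)-\gamma-\gamma'-\kappa\log k\big)=\int_K\pi\log\frac{J_0}{\pi}\,d\theta\qquad(\beta=0).\tag{5}$$

*Up to a constant factor, $J_\beta$ is the unique $D_f$-reference prior with rate $k^{\kappa\beta}$.*

Theorem 2 compares fixed priors. For Shannon's information, the competitors can also be discrete and depend on $k$.

**Theorem 3.** *Suppose Assumptions 1 and 2, and let $K\subset\Theta$ be compact with $|K|>0$. Both*

$$\sup_\pi I(\pi|k)\qquad\text{and}\qquad\inf_Q\sup_{\theta\in K}KL(\mathbb P_{\mathbf Y|\theta}\|Q)$$

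*are equal to*

$$\kappa\log k+\log\int_KJ_0(\theta)\,d\theta+o(1).\tag{6}$$

*Here $\pi$ ranges over all probabilities on $K$, and $Q$ over all laws on $\mathcal Y^k$. Every sequence of priors that attains the supremum up to $o(1)$ converges weakly to $(J_0)_K$.*

We finally consider *noiseless classification*. Here $Y=(X,\mathbf 1\{X\in\mathcal C_\theta\})$, where $X$ has a fixed law and $(\mathcal C_\theta)$ is a jointly measurable family of sets. The total variation distance is

$$\Delta(\theta,\theta')=\mathbb P(X\in\mathcal C_\theta\triangle\mathcal C_{\theta'})=\tfrac12h^2(\theta,\theta').$$

With $d_2=0$, Assumptions 1 and 2 say that $\Delta$ is comparable to the Euclidean distance on compact sets.

**Theorem 4.** *Consider a noiseless classification model that satisfies Assumptions 1 and 2 with $d_2=0$. For a.e. $\theta$, the limit $F_\theta(w)=\lim_kk\Delta(\theta,\theta+w/k)$ exists and is a norm. Let $\mathcal B_\theta$ be its unit ball and $\mathcal B_\theta^\circ$ the polar body.*

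*(i) For a.e. $\theta$, the function $\beta\mapsto J_\beta(\theta)$ is continuous on $[-1,1]$ and analytic on $(-1,1)$, with*

$$J_{-1}(\theta)=2^{-d}|\mathcal B_\theta^\circ|,\qquad J_1(\theta)=\frac1{d!\,|\mathcal B_\theta|}.\tag{7}$$

*(ii) Up to a constant factor, $J_1$ is the unique reference prior with rate $k^d$ for total variation, $f(x)=|x-1|/2$.*

*(iii) Suppose that $|\mathcal B_\theta||\mathcal B_\theta^\circ|$ is not a.e. constant. Then, for each $\beta_0\in[-1,1]$, the set of $\beta$ such that $J_\beta\propto J_{\beta_0}$ has no accumulation point in $(-1,1)$.*

Up to dimensional constants, the two densities in (7) are the Holmes–Thompson and Busemann–Hausdorff volumes of the Finsler metric $F$. The criterion in (ii) is Borgonovo's sensitivity index [5].

### 4.3. Discussions

#### 4.3.1. Discussion of the assumptions

Assumptions 1 and 2 allow infinitely many jumps, jump sets that cross, and likelihoods with a Cantor part. Assumption 1 cannot simply be dropped, as Appendix A shows.

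Assumption 3 includes the Kullback–Leibler divergence and the $\alpha$-divergences

$$f(x)=\frac{x^\beta-\beta x-(1-\beta)}{\beta(\beta-1)},\qquad 0<|\beta|<1.$$

We separate the linear part of $f$, whereas [20] only asks for $f(x)=O(x)$ at infinity. This is needed when $\beta>0$: adding $x$ to $f$ preserves its leading term at zero but adds $1$ to the information.

When $d_2=0$, Assumption 4 follows from the locally uniform envelope bound

$$\int\operatorname*{ess\,sup}_{|\theta'-\theta|\le t}\ell(y|\theta')\,d\mu(y)\le1+Ct.\tag{8}$$

Indeed, the integral in Assumption 4 is then at most $(1+C/k)^k$. When $d=d_1=1$, Assumption 4 already follows from Assumption 1. To see this, bound the essential supremum by the mean plus the variation, and apply (11) below to the model of $k$ observations, whose Lipschitz constant is $O(k)$.

#### 4.3.2. Discussion of the results

If $d_1=0$, Assumption 2 implies Assumption 1 and (3) is proportional to the Jeffreys prior. Formula (4) then gives the limit of [20], without log-concavity or Gaussian tails of the score.

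If $d_1=1$ and the only jump is a support boundary moving in one direction, then $W_\theta$ has the law of $e^E/c(\theta)$, where $c(\theta)$ is the mass of $\sigma_\theta$. Every $J_\beta$ is proportional to $c(\theta)|\mathcal I(\theta)|^{1/2}$. For $d_2=0$, this is the prior of [10].

In both cases, the law of $V_\theta$ depends on $\theta$ only through a scale factor. This is why the divergence has no effect on the prior there. In general, the shape of that law also varies.

#### 4.3.3. Discussion of two examples

*Uniform law on $[\theta,\theta^2]$, $\theta>1$.* The jump measure is carried by $r=0$. It has mass $1/(\theta^2-\theta)$ at $\nu=1$ and mass $2\theta/(\theta^2-\theta)$ at $\nu=-1$. Put $c=(2\theta-1)/(\theta^2-\theta)$ and $a=1/(2\theta-1)$. Then $cW_\theta=e^{E'/(a+1)}-e^{-E/a}$, with independent standard exponentials $E,E'$. Taking the ratio of the two terms as a new variable, we obtain

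$$J_\beta(\theta)=c\left\{\frac{a(a+1)}{1-\beta}\Big[\mathrm B(a,1+\beta)-\mathrm B(a+1-\beta,1+\beta)\Big]\right\}^{-1/\beta},$$

where $\mathrm B$ is the Beta function. At $\beta=0$, this is proportional to $c\exp\{\Gamma'(a+1)/\Gamma(a+1)\}$, the prior found in [3]. As $\beta\to-1$, it tends to the different prior $(2\theta+1)/(2\theta^2-2\theta)$.

*Linear classification of two clusters.* Let $\mathcal C_\theta=\{x\in\mathbb R^2:x_2\le\theta_1+\theta_2x_1\}$. Let the density $p$ of $X$ be the equal mixture of two standard Gaussians centered at $(\pm M,0)$. Assumptions 1 and 2 and the bound (8) hold, and

$$F_\theta(w)=\int|w_1+w_2t|\,p_\theta(t)\,dt,\qquad p_\theta(t)=p(t,\theta_1+\theta_2t).$$

The area formula for zonoids gives $J_{-1}(\theta)=\frac12\iint|t-t'|\,p_\theta(t)p_\theta(t')\,dt\,dt'$. This is half the density of the line through two independent copies of $X$. Since $J_\beta\le J_{-1}$, all these reference priors are proper.

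The volume product $|\mathcal B_\theta||\mathcal B_\theta^\circ|$ is continuous in $\theta$. It is unchanged by multiplying $p_\theta$ by a constant or by an affine change of $t$. Let $M\to\infty$. At $\theta=(0,0)$, the rescaled weight $p_\theta$ tends to two atoms, so the product tends to $8$. At $\theta=(-M,1)$, the recentered weight tends to a Gaussian. The limiting product then exceeds $8$, because only parallelograms attain this minimum [18]. Hence Theorem 4(iii) applies for large $M$: the divergence changes the reference prior of this two-parameter model.

### 4.4. Proofs

Fix positive rational numbers $a_0,\dots,a_n$ with sum $1$, where $n\ge1$. For $x\in\mathbb R_+^{n+1}$, define

$$\Phi(x)=\sum_ja_jx_j-\prod_jx_j^{a_j},\qquad\Psi(x)=\Phi(x_0^2,\dots,x_n^2),\qquad\operatorname{osc}x=\max_jx_j-\min_jx_j.$$

We have $0\le\Phi\le\operatorname{osc}$. Both $\Phi$ and $\Psi$ are smooth on the open orthant, and they vanish with their gradients on its diagonal. We use three lemmas, which are proved at the end of this section.

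**Lemma 1.** *For every $\varepsilon>0$, there is $C_\varepsilon$ such that*

$$|\Psi(x)-\Psi(x')|\le\varepsilon(\operatorname{osc}x)^2+C_\varepsilon|x-x'|^2\qquad(x,x'\in\mathbb R_+^{n+1}).$$

**Lemma 2.** *Let $U\subset\mathbb R^d$ be a ball, and let $\lambda$ be a measure on $U\times\mathcal Y$ whose first marginal has a bounded density. For bounded $\phi$, denote by $[\phi]$ the density of the first marginal of $\phi\lambda$.*

*Let $H_k(z,y,x)$ and $H(z,y,x)$ be measurable, uniformly bounded, and zero for $|x|\ge R$. Suppose that $H$ is continuous in $x$ and that $\sup_x|H_k-H|\to0$ for $\lambda$-a.e. $(z,y)$. Then, for a.e. $\theta\in U$,*

$$k^d\int H_k\big(z,y,k(z-\theta)\big)\,d\lambda(z,y)\longrightarrow\Big[\int H(\cdot,\cdot,x)\,dx\Big](\theta).\tag{9}$$

**Lemma 3.** *Suppose Assumption 2. Fix a compact $K\subset\Theta$ and $b\in(0,1)$. The following bounds hold uniformly in $k\ge1$, $\theta\in K$ and $\tau\in(0,1]$.*

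*(a) If $\theta'\in K\cap(\theta+\delta_k[-\tau,\tau]^d)$, then $\|\ell_k(\cdot|\theta')-\ell_k(\cdot|\theta)\|_1\le C\tau^{1/2}$.*

*(b) For every integer $R\ge0$,*

$$\mathbb E_\theta\Big(\int_{w\notin[-R,R]^d,\ \theta+\delta_kw\in K}Z_k(w)\,dw\Big)^b\le Ce^{-cR}.$$

*(c) For every probability $\pi$ on $K$ and every Borel set $A\subset K\cap(\theta+\delta_k[-\tau,\tau]^d)$,*

$$\mathbb P_\theta\Big(\frac{p_{\mathbf Y}(\mathbf Y)}{\ell_k(\mathbf Y|\theta)}<\frac{\pi(A)}2\Big)\le C\tau^{1/2}.$$

**Proof of Theorem 1(i).** We use Le Cam's method of Hellinger transforms [16]. The main claim is that, for a.e. $\theta$ and all $\mathbf w=(w_0,\dots,w_n)$,

$$\psi_k(\mathbf w):=k\int\Phi\big((\ell_{\theta+w_j/k})_j\big)\,d\mu\longrightarrow\psi(\mathbf w):=\iint\Phi\big((e_{\nu,r,t}(w_j))_j\big)\,dt\,d\sigma_\theta.\tag{10}$$

*Step 1: bounded variation.* Let $U$ be a ball with closure in $\Theta$, and let $L$ be a Lipschitz constant near that closure. Mollify $g_y$ in $\theta$ to obtain $g_y^\epsilon$. Difference quotients and Fatou's lemma give $\int|\nabla g_y^\epsilon(\theta)|\,d\mu(y)\le dL$. By lower semicontinuity of the variation and Fatou's lemma again,

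$$\int|Dg_y|(A)\,d\mu(y)\le dL|A|\tag{11}$$

for open $A\subset U$, and hence for Borel $A\subset U$. In particular, $g_y\in BV_{\rm loc}(\Theta)$ for a.e. $y$.

The variation on an open set is a countable supremum of measurable functions of $y$. We can therefore define $\lambda(dz,dy)=|Dg_y|(dz)\,\mu(dy)$ on $U\times\mathcal Y$.

We use the structure theorem for BV functions [2, Lemma 3.76, Theorem 3.78 and Proposition 3.92]. It states that $|Dg|$-a.e. point is a jump point or a point of approximate continuity. The jump set is rectifiable and carries the variation $(g^+-g^-)\mathcal H^{d-1}$. The remaining variation gives no mass to the set where the approximate limit is $0$. Together with the Besicovitch density theorem, this gives the following alternative at $\lambda$-a.e. $(z,y)$:

- **(C)** $g_y(z+\cdot/k)$ converges in $L^1_{\rm loc}$ to a strictly positive constant.
- **(J)** $g_y(z+\cdot/k)\to g^+e_{\nu,r,0}$ in $L^1_{\rm loc}$, and the variation measures of these functions converge vaguely to $g^+(1-r)\mathcal H^{d-1}|_{\nu^\perp}$.

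These two sets, as well as $g^+$, $\nu$ and $r$, are jointly measurable in $(z,y)$, because they are determined by the indicated limits.

Push the restriction of $\lambda$ to (J) forward by $(z,y)\mapsto(z,\nu,r)$. By (11), the image disintegrates over Lebesgue measure into measures of mass at most $dL$. Dividing them by $1-r$ gives measures $\sigma_\theta$ that satisfy (1).

*Step 2: an averaged form of (10).* Fix $\mathbf w$ and $\epsilon>0$. Choose an open ball $B$ containing the balls of radius $\epsilon$ around all the $w_j$. Choose a continuous, compactly supported $\omega\ge\mathbf 1_B$. For a nonnegative BV function $g$, set

$$G(g)=\frac1{|B_\epsilon|}\int_{B_\epsilon}\Phi\big((g(w_j+x))_j\big)\,dx,\qquad N(g)=\int\omega\,d|Dg|,$$

where $B_\epsilon=\{|x|<\epsilon\}$. Let $\bar g$ be the mean of $g$ on $B$. The bound $\Phi\le\operatorname{osc}$ and the Sobolev–Poincaré inequality give

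$$G(g)\le C\int_B|g-\bar g|,\qquad\|g-\bar g\|_{L^{1+1/d}(B)}\le CN(g).\tag{12}$$

Thus $Q=G/N$, with $0/0=0$, is bounded and satisfies $G=QN$. It is unchanged when $g$ is multiplied by a positive constant.

For large $k$, define

$$H_k(z,y,x)=\omega(x)\,Q\Big(g_y\big(z+\tfrac{\cdot\,-x}{k}\big)\Big).$$

Since $N(g_y(\theta+\cdot/k))=k^{d-1}\int\omega(k(z-\theta))\,|Dg_y|(dz)$, we have, for $\theta\in U$ and large $k$,

$$\frac1{|B_\epsilon|}\int_{B_\epsilon}\psi_k\big((w_j+x)_j\big)\,dx=k^d\int H_k\big(z,y,k(z-\theta)\big)\,d\lambda(z,y).\tag{13}$$

*Step 3: the limit of $H_k$.* Set $H=\omega(x)\,Q(e_{\nu,r,\langle x,\nu\rangle})$ in case (J), and $H=0$ otherwise. This function is continuous in $x$. Indeed, $Q$ is bounded, and its denominator is positive wherever $\omega(x)>0$, since the jump hyperplane passes through $x$.

To prove that $H_k\to H$ uniformly in $x$, it suffices to consider points $x_k\to x$ along an arbitrary subsequence. If $\omega(x)=0$, the boundedness of $Q$ settles the matter. Suppose that $\omega(x)>0$, and write $g_k=g_y(z+(\cdot-x_k)/k)$.

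In case (J), $g_k\to g^+e_{\nu,r,\langle x,\nu\rangle}$ in $L^1(B)$. Since $\Phi$ is continuous with linear growth, $G(g_k)$ converges to the value of $G$ at this limit. The same holds for $N(g_k)$ by vague convergence, and its limit is positive. Hence $Q(g_k)\to Q(e_{\nu,r,\langle x,\nu\rangle})$.

In case (C), $\bar g_k$ tends to a positive constant. Fix $\varepsilon>0$. The gradient of $\Phi$ vanishes on the positive diagonal, so there is $\tau>0$ such that, for large $k$ and all $p\in\mathbb R_+^{n+1}$,

$$\Phi(p)\le\varepsilon\sum_j|p_j-\bar g_k|+2\sum_j|p_j-\bar g_k|\,\mathbf 1\{|p_j-\bar g_k|>\tau\}.$$

Hölder's inequality and (12) yield

$$Q(g_k)\le C\Big(\varepsilon+\big|B\cap\{|g_k-\bar g_k|>\tau\}\big|^{1/(d+1)}\Big).$$

The last measure tends to zero and $\varepsilon$ is arbitrary, so $Q(g_k)\to0$.

*Step 4: proof of (10).* In case (J), the integral of $\omega$ over the hyperplane $\{\langle x,\nu\rangle=t\}$ equals $N(e_{\nu,r,t})/(1-r)$. Consequently,

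$$\int H\,dx=\frac1{1-r}\int G(e_{\nu,r,t})\,dt=\frac1{1-r}\int\Phi\big((e_{\nu,r,t}(w_j))_j\big)\,dt.$$

The average over $B_\epsilon$ has disappeared by translation invariance in $t$. By Lemma 2, (13) converges to $\psi(\mathbf w)$ for a.e. $\theta$. We discard one null set for all $n$ and all rational $a_j$, $\mathbf w$ and $\epsilon$.

We have $kh^2(\theta+w/k,\theta+w'/k)\le L|w-w'|$, because $h^2$ is at most the $L^1$ distance. By Lemma 1, the functions $\psi_k$ are therefore equicontinuous on bounded sets. Also,

$$|\psi(\mathbf w)-\psi(\mathbf w')|\le\sum_j|w_j-w_j'|\int(1-r)\,d\sigma_\theta.$$

Letting $\epsilon\to0$, and then using the density of rational $\mathbf w$, proves (10).

*Step 5: identification of the limit.* Take $w_0=0$. By independence,

$$\mathbb E_\theta\prod_{j\ge1}\Big(\frac{\ell_k(\mathbf Y|\theta+w_j/k)}{\ell_k(\mathbf Y|\theta)}\Big)^{a_j}=\Big(1-\frac{\psi_k(\mathbf w)}k\Big)^k\longrightarrow e^{-\psi(\mathbf w)}.$$

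Next, $\int(e_{\nu,r,t}(0)-e_{\nu,r,t}(w))\,dt=(1-r)\langle w,\nu\rangle$. The exponential formula for Poisson processes then gives $\mathbb E\prod_{j\ge1}\Lambda_\theta(w_j)^{a_j}=e^{-\psi(\mathbf w)}$.

Likelihood ratios have means at most $1$. Their vectors are thus tight, and their monomials of total degree less than $1$ are uniformly integrable. Every weak limit therefore has the same moments of this type as $(\Lambda_\theta(w_j))_j$, for every subset of indices. By continuity, the exponents need not be rational.

For a given subset, these moments are a Laplace transform on an open set. They determine the law of the corresponding coordinates on the event where all of them are positive. Inclusion–exclusion then determines the full law. ∎

**Proof of Theorem 1(ii).** The map $\eta\mapsto s_{(\xi,\eta)}$ is locally Lipschitz into a separable subspace of $L^2(\mu)$. By the Hilbert-valued Rademacher theorem and Fubini's theorem, it is differentiable at a.e. $\theta$, with a locally bounded derivative $\dot s_\theta$. The lower bound in Assumption 2 makes $\mathcal I(\theta)=4\int\dot s_\theta\dot s_\theta^T\,d\mu$ positive definite. Since $s\ge0$, we have $\dot s_\theta=0$ a.e. on $\{s_\theta=0\}$.

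The boxes $\theta+\delta_k[-R,R]^d$ are comparable to balls of the metric $|u|^{1/2}+|v|$, for which Lebesgue measure is doubling. Lebesgue's differentiation theorem therefore applies to them. Let $\theta$ be a Lebesgue point of $\dot s$ in this sense at which (10) holds. Put

$$R_k(u,v)=\sqrt k\,\big(s_{\theta+\delta_k(u,v)}-s_\theta\big)-\langle v,\dot s_\theta\rangle.$$

Then $\partial_vR_k\to0$ in $L^1_{\rm loc}(\mathbb R^d;L^2(\mu))$. Integration along segments shows that the average of $\|R_k((u,v)+x)-R_k((u,0)+x)\|_2$ over $x\in B_\epsilon$ tends to zero. The $R_k$ are equicontinuous by Assumption 2, so

$$\|R_k(u,v)-R_k(u,0)\|_2\to0.\tag{14}$$

Fix points $w_j=(u_j,v_j)$ with $w_0=0$. Consider the vectors

$$S_k=(s_{\theta+\delta_k(u_j,v_j)})_j,\quad S_k'=(s_{\theta+\delta_k(u_j,0)})_j,\quad S_k''=(s_{\theta+\delta_k(0,v_j)})_j,\quad S^0=(s_\theta)_j.$$

By (14) and differentiability in $\eta$,

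$$S_k=S_k'+S_k''-S^0+o(k^{-1/2})\quad\text{in }L^2(\mu).\tag{15}$$

We now show that the two perturbations live on essentially disjoint sets. Write $\ell_j=\ell_{\theta+\delta_k(u_j,0)}$ and

$$A_k=\big\{\max_j|\ell_j-\ell_\theta|>k^{-1/2}\ell_\theta\big\}.$$

Assumption 1 gives $\int_{A_k}\ell_\theta\,d\mu=O(k^{-1/2})$. Hence $\int_{A_k}|\dot s_\theta|^2\,d\mu\to0$, and $S_k''-S^0=o(k^{-1/2})$ in $L^2(A_k)$. Outside $A_k$, we have $(\sqrt{\ell_j}-s_\theta)^2\le k^{-1/2}|\ell_j-\ell_\theta|$. Hence $S_k'-S^0=o(k^{-1/2})$ in $L^2(A_k^c)$.

The oscillations of all these vectors are $O(k^{-1/2})$ in $L^2$, and $\Psi(S^0)=0$. Applying (15) and Lemma 1 separately on $A_k$ and $A_k^c$ gives

$$k\int\Psi(S_k)\,d\mu=k\int\Psi(S_k')\,d\mu+k\int\Psi(S_k'')\,d\mu+o(1).$$

The moments used in Step 5 therefore factorize asymptotically into those of $Z_k(u,0)$ and those of $Z_k(0,v)$. The first process converges by (i). The second converges to the Gaussian likelihood ratio, by differentiability in quadratic mean [21, Theorem 7.2]. The argument of Step 5 identifies the limit as the product of these two independent processes. ∎

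**Proof of Theorem 2.** Extend $\pi$ by zero outside $K$, and write

$$X_k=k^\kappa\frac{p_{\mathbf Y}(\mathbf Y)}{\ell_k(\mathbf Y|\theta)}=\int Z_k(w)\,\pi(\theta+\delta_kw)\,dw.$$

*Step 1: convergence in law.* Apply Lemma 3(a) on a compact neighborhood of $K$. For $w,w'$ in a bounded set with $|w-w'|\le1$, and for large $k$, it gives $\mathbb E_\theta|Z_k(w)-Z_k(w')|\le C|w-w'|^{1/2}$. By Fatou's lemma, $Z$ satisfies the same bound. Integrals over cubes are thus approximated in $L^1$ by Riemann sums, uniformly in $k$. Theorem 1 yields

$$\int_{[-R,R]^d}Z_k\ \Rightarrow\ \int_{[-R,R]^d}Z.$$

Lemma 3(b), and Markov's inequality applied to $\int_{[0,\tau]^d}|Z-1|$, now give

$$\mathbb EV_\theta^b\le C_b\quad(0<b<1),\qquad\mathbb P(V_\theta<\tau^d/2)\le C\tau^{1/2}\quad(0<\tau\le1)\tag{16}$$

for a.e. $\theta\in K$. The law of $V_\theta$ is measurable in $\theta$, as an iterated limit of measurable laws.

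Let $\theta$ also be a Lebesgue point of $\pi$ for the boxes $\delta_k[-R,R]^d$. Since $\mathbb E_\theta Z_k\le1$, replacing $\pi(\theta+\delta_kw)$ by $\pi(\theta)$ on a fixed cube has a vanishing cost in $L^1$. Lemma 3(b) controls the complement of the cube. Therefore

$$X_k\Rightarrow\pi(\theta)V_\theta\quad\text{under }\mathbb P_\theta,\text{ for a.e. }\theta\in K.\tag{17}$$

*Step 2: moments.* We now work under the joint law of $(T,\mathbf Y)$. By Lemma 3(b), $\sup_k\mathbb EX_k^b<\infty$ for every $b\in(0,1)$.

Partition $K$ by a grid of translates of $\delta_k[0,\tau)^d$. At most $Ck^\kappa\tau^{-d}$ cells meet $K$. The cells of prior mass less than $k^{-\kappa}\tau^{d+1/2}$ have total mass at most $C\tau^{1/2}$. On the other cells, apply Lemma 3(c). This gives $\mathbb P(X_k<\tau^{d+1/2}/2)\le C\tau^{1/2}$, and hence

$$\mathbb P(X_k<x)\le Cx^{1/(2d+1)}\qquad(x>0).$$

Under Assumption 4, cover $K$ by $O(k^\kappa)$ of the boxes appearing in that assumption. We then also have

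$$\mathbb EX_k^{-1}=k^{-\kappa}\int\frac{\int\ell_k^2\,d\pi}{p_{\mathbf Y}}\,d\mu^{\otimes k}\le k^{-\kappa}\int\operatorname*{ess\,sup}_{\theta\in K}\ell_k\,d\mu^{\otimes k}=O(1).\tag{18}$$

Apply the same computation to the uniform prior on a cube $A$ inside a fixed compact set. The upper limit in (18) is then at most $C|A|$. By (17) and Fatou's lemma, $\int_A\mathbb EV_\theta^{-1}\,d\theta\le C|A|$. Thus $\mathbb EV_\theta^{-1}$ is locally essentially bounded under Assumption 4.

Together with (16), these estimates prove the bounds on $J_\beta$ and $1/J_\beta$ in every case of the theorem. They also show that $X_k^\beta$ and $\log X_k$ are uniformly integrable for large $k$.

*Step 3: the information.* By Definition 1,

$$I_{D_f}(\pi|k)=\gamma+\gamma'+\mathbb Ef_0(k^{-\kappa}X_k).$$

Increase $b$ in Assumption 3 so that $\max(\beta,0)<b<1$. If $\beta\ne0$, then for each $\varepsilon>0$,

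$$|f_0(x)-\alpha x^\beta|\le\varepsilon x^\beta+C_\varepsilon x^b\qquad(x>0).$$

It follows that $k^{\kappa\beta}\,\mathbb Ef_0(k^{-\kappa}X_k)\to\alpha\,\mathbb E(\pi(T)V_T)^\beta$, which is (4). If $\beta=0$, the bound $|f_0(x)+\log x|\le\varepsilon+C_\varepsilon x^b$ gives (5) in the same way.

*Step 4: maximization.* Put $c_K=\int_KJ_\beta$ and $\bar J=J_\beta/c_K$. The right-hand side of (4) equals

$$c_K^{-\beta}\int_K\alpha\,(\pi/\bar J)^{1+\beta}\,\bar J\,d\theta.$$

The function $x\mapsto\alpha x^{1+\beta}$ is strictly concave, because $\alpha\beta(1+\beta)<0$. By Jensen's inequality, $\pi=\bar J$ is the unique maximizer. The right-hand side of (5) equals $\log c_K-KL(\pi\|\bar J)$ and has the same property. This holds for every compact $K$ of positive measure, which proves existence and uniqueness. ∎

**Proof of Theorem 3.** The difficulty is that (17) only holds almost everywhere, whereas a competing prior may concentrate on exceptional points. We cover these points with a small amount of additional prior mass.

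Choose compact sets $K'',K'\subset\Theta$ with $K\subset\operatorname{int}K''$ and $K''\subset\operatorname{int}K'$. Fix a continuous function $\phi$ on $\mathbb R^d$. Let $c_\phi=\int_{K'}J_0e^\phi$, and let $\pi^*=J_0e^\phi/c_\phi$ on $K'$. Define $X_k$ with this prior, and put

$$r_k(\theta)=-\mathbb E_\theta\log X_k=KL(\mathbb P_{\mathbf Y|\theta}\|\mathbb P_{\mathbf Y})-\kappa\log k.$$

The density $\pi^*$ is bounded above and below. For large $k$, Lemma 3(b) and (c) therefore give

$$\mathbb P_\theta(|\log X_k|>M)\le Ce^{-cM}\qquad\text{for every }\theta\in K''\text{ and }M>0.\tag{19}$$

By (17), it follows that $r_k+\phi\to\log c_\phi$ a.e. on $K''$.

Let $\log_M$ be the logarithm truncated to $[-M,M]$. For every $a\ge0$, the map $x\mapsto x\log_M(x/a)$ is $(M+1)$-Lipschitz. Using (19) and Lemma 3(a), we obtain

$$|r_k(\theta)-r_k(\theta')|\le C(M+1)\tau^{1/2}+Ce^{-cM}$$

whenever $\theta,\theta'\in K''$ and $\theta'-\theta\in\delta_k[-\tau,\tau]^d$. Given $\varepsilon\in(0,1)$, choose $M$ and then $\tau$ so that this bound is at most $\varepsilon$.

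The set $E_k=\{\theta\in K'':r_k(\theta)+\phi(\theta)>\log c_\phi+\varepsilon\}$ satisfies $|E_k|\to0$. Let $Q_k$ be the marginal law under the prior $(1-\varepsilon)\pi^*+\varepsilon\,\mathrm{Unif}(E_k)$, or under $\pi^*$ if $|E_k|=0$. Consider $\theta\in K$.

- If $r_k(\theta)+\phi(\theta)\le\log c_\phi+3\varepsilon$, then
$$KL(\mathbb P_{\mathbf Y|\theta}\|Q_k)+\phi(\theta)-\kappa\log k\le\log c_\phi+3\varepsilon-\log(1-\varepsilon).$$
- Otherwise, for large $k$, the whole box $\theta+\delta_k[0,\tau]^d$ lies in $E_k$. Apply Lemma 3(c) to the boxes $\theta+\delta_k[0,\tau']^d$ with $\tau'\le\tau$, and integrate the resulting tail bound. Uniformly in such $\theta$,
$$KL(\mathbb P_{\mathbf Y|\theta}\|Q_k)-\kappa\log k\le\log|E_k|+C_\varepsilon\longrightarrow-\infty.$$

Let $\varepsilon\to0$, and then shrink $K'$ to $K$. We get

$$\limsup_k\Big\{\inf_Q\sup_{\theta\in K}\big[KL(\mathbb P_{\mathbf Y|\theta}\|Q)+\phi(\theta)\big]-\kappa\log k\Big\}\le\log\int_KJ_0e^\phi.\tag{20}$$

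For all $\pi$ and $Q$, we have $I(\pi|k)\le\int KL(\mathbb P_{\mathbf Y|\theta}\|Q)\,d\pi(\theta)$. Thus (20) with $\phi=0$, combined with (5) for $\pi=(J_0)_K$, proves (6).

If $(\pi_k)$ is asymptotically maximizing, the same inequality and (20) give

$$\limsup_k\int\phi\,d\pi_k\le\log\int e^\phi\,d(J_0)_K.$$

Replace $\phi$ by $\pm t\phi$, divide by $t$, and let $t\downarrow0$. This proves weak convergence. ∎

**Proof of Theorem 4.** Take for $\mu$ the product of the law of $X$ and the counting measure on $\{0,1\}$. The likelihood takes the values $0$ and $1$, so $\sigma_\theta$ is carried by $r=0$. The two labels of a given $x$ have the same jump set and opposite normals. Hence $\sigma_\theta$ is even.

Formula (10) with $a_0=a_1=1/2$ gives $F_\theta(w)=\frac12\int|\langle w,\nu\rangle|\,d\sigma_\theta$. This is a norm by Assumption 2. The exponential factor in (2) equals $1$. Thus $\Lambda_\theta$ is the indicator of the cell containing the origin in a stationary Poisson hyperplane tessellation, and $V_\theta$ is the volume of that cell.

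A point $w$ belongs to the cell with probability $e^{-F_\theta(w)}$. Therefore

$$\mathbb EV_\theta=\int e^{-F_\theta(w)}\,dw=d!\,|\mathcal B_\theta|.$$

We use two classical facts [19, Theorems 10.3.3 and 10.4.1]. First, the mean number of cells per unit volume is the volume of the associated zonoid. Here that zonoid has support function $F_\theta/2$, so it is $\mathcal B_\theta^\circ/2$. Second, the cell containing the origin is, up to translation, the volume-biased typical cell. Hence $\mathbb EV_\theta^{-1}=2^{-d}|\mathcal B_\theta^\circ|$.

This proves (7). Both endpoint moments are finite, so $\beta\mapsto\log\mathbb EV_\theta^\beta$ is continuous on $[-1,1]$ and analytic inside. It vanishes at $0$, and (i) follows.

For (ii), note that $p_{\mathbf Y}/\ell_k\le1$ wherever $\ell_k>0$. Consequently,

$$1-I_{D_f}(\pi|k)=\iint\big(1-\Delta(\theta,\theta')\big)^k\,d\pi(\theta')\,d\pi(\theta).$$

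Substitute $\theta'=\theta+w/k$. The integrand is at most $e^{-c|w|}$ and tends to $e^{-F_\theta(w)}$. Lebesgue differentiation and dominated convergence give $k^d(1-I_{D_f}(\pi|k))\to\int_K\pi^2/J_1$. By the Cauchy–Schwarz inequality, the unique minimizer is $(J_1)_K$.

For (iii), suppose that $J_{\beta_n}\propto J_{\beta_0}$ for distinct $\beta_n$ accumulating in $(-1,1)$. For a.e. pair $(\theta,\theta')$, the analytic function $\beta\mapsto J_\beta(\theta)/J_\beta(\theta')$ is then constant. By continuity, $J_{-1}/J_1$ is a.e. constant. By (7), so is the volume product, contrary to the hypothesis. ∎

**Proof of Lemma 1.** The function $\Psi$ is continuous and homogeneous of degree $2$. Normalize $\max_jx_j=1$. Taylor's formula when $\operatorname{osc}x\le1/2$, and boundedness otherwise, give $\Psi(x)\le C(\operatorname{osc}x)^2$.

Fix $\tau\in(0,1/2)$. If $|x-x'|\ge\tau\operatorname{osc}x$, this bound shows that both $\Psi(x)$ and $\Psi(x')$ are at most $C_\tau|x-x'|^2$.

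Suppose that $|x-x'|<\tau\operatorname{osc}x$, with the same normalization. If $\operatorname{osc}x\le1/2$, the segment $[x,x']$ lies in $[1/4,5/4]^{n+1}$ and $|\nabla\Psi|\le C\operatorname{osc}x$ on it. The difference is then at most $C\tau(\operatorname{osc}x)^2$. If $\operatorname{osc}x>1/2$, uniform continuity on $[0,2]^{n+1}$ makes the difference at most $\varepsilon/4$ for small $\tau$. Choosing $\tau$ small enough concludes the proof. ∎

**Proof of Lemma 2.** Suppose first that $H_k=H=\mathbf 1_A(z,y)\,\chi(x)$. The left-hand side of (9) is then $\int\chi(x)\,[\mathbf 1_A](\theta+x/k)\,dx$, and Lebesgue's theorem applies. The result extends to finite sums of such functions.

The space of continuous functions vanishing for $|x|\ge R$ is separable. There are thus uniformly bounded finite sums $H^m$ of the above type such that $\sup_x|H^m-H|\to0$ pointwise. Put

$$\varepsilon_m=\sup_{k,i\ge m}\ \sup_x|H_k-H^i|.$$

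By the projection theorem, these bounded functions are measurable for the completion of $\lambda$. They decrease to zero $\lambda$-a.e., so $[\varepsilon_m]\downarrow0$ a.e.

At a.e. $\theta$, replacing $H_k$ and $H$ by $H^m$ changes each side of (9) by at most $CR^d[\varepsilon_m](\theta)+o(1)$. Let $k\to\infty$, and then $m\to\infty$. ∎

**Proof of Lemma 3.** The distance in (a) is at most $2\sqrt k\,h(\theta,\theta')$, and $k\rho(\delta_kw)=\rho(w)$. This proves (a).

For (c), we may assume that $\pi(A)>0$. The average of $\ell_k(\mathbf Y|\theta')/\ell_k(\mathbf Y|\theta)$ under $\pi_A$ differs from $1$ by at most $C\tau^{1/2}$ in $L^1(\mathbb P_\theta)$. Markov's inequality gives the claim.

For (b), we use the convex hull argument of Le Cam and Birgé (see [16, Chapter 16]). Let $A$ be a unit cube of the integer grid such that $K_A=K\cap(\theta+\delta_kA)$ has positive measure. Choose $\theta_A=\theta+\delta_kw_A\in K_A$.

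The squared Hellinger distance is convex, so every mixture $q$ of the densities indexed by $K_A$ satisfies $k\|\sqrt q-s_{\theta_A}\|_2^2\le C$. Assumption 2 and the triangle inequality give

$$k\|\sqrt q-s_\theta\|_2^2\ge c|w_A|-C.$$

For $b\le1/2$, we have $x^{1-b}y^b\le(1-2b)x+2b\sqrt{xy}$, and a symmetric bound holds for $b\ge1/2$. Hence

$$\int\ell_\theta^{1-b}q^b\,d\mu\le1-\min(b,1-b)\,\|\sqrt q-s_\theta\|_2^2\le e^{(C-c|w_A|)/k}.$$

Let $m_A$ be the uniform mixture of the densities $\ell_k(\cdot|\theta')$ over $K_A$. It is a product of $k$ predictive densities, each of which is a mixture $q$ as above. Integrating $y_k,\dots,y_1$ in turn gives

$$\mathbb E_\theta\big(m_A(\mathbf Y)/\ell_k(\mathbf Y|\theta)\big)^b\le e^{C-c|w_A|}.$$

The contribution of $A$ to the integral in (b) is at most $m_A/\ell_k$. Since $x\mapsto x^b$ is subadditive, summing over the cubes outside $[-R,R]^d$ proves (b). ∎

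## 5. Conclusion and prospects

A Lipschitz condition in total variation determines the local asymptotic structure of a statistical model at almost every parameter. With two-sided Hellinger bounds, this structure gives the generalized reference priors and the minimax redundancy. The jump measure supplies the factor that the Fisher information cannot provide. The agreement between divergences found in [20] comes from the fact that, in regular models, the local posterior always has the same shape up to an affine map. It already fails for linear classification.

Three questions are left open. We studied exact finite-sample maximizers only for Shannon's information. We treated the whole parameter as the quantity of interest, and did not consider sequential constructions with nuisance parameters. Finally, cusp singularities have other Hellinger exponents and fall outside Assumption 2.

## Appendix A. A model without a reference prior

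**Proposition 1.** *There is a model on $\Theta=\mathbb R$ that satisfies Assumption 2 with $d_1=1$ and $d_2=0$, and has no Shannon reference prior with rate $1$.*

**Proof.** Set $\chi_1=1$. Set $\chi_2(x)=2$ if $n!\le|x|<(n+1)!$ for some even $n$, and $\chi_2(x)=1$ otherwise. In $L^2(\mathbb R;\mathbb C)$, viewed as a real Hilbert space, define

$$m_j(t)(x)=\frac{e^{itx}-1}{x}\sqrt{\frac{\chi_j(x)}{2\pi}},\qquad j=1,2.$$

Then

$$k\,\|m_j(t+u/k)-m_j(t)\|^2=\frac1\pi\int\frac{1-\cos ux}{x^2}\,\chi_j(kx)\,dx\in\big[\,|u|,\,2|u|\,\big].\tag{21}$$

Let one observation be a Gaussian white noise shifted by $m(\theta)=(m_1(\theta\wedge0),m_2(\theta\vee0))$. We have $h^2(\theta,\theta')=2-2e^{-\|m(\theta)-m(\theta')\|^2/8}$, so Assumption 2 holds.

Take $k=\lfloor n!\sqrt n\rfloor$. For $j=2$, the quantity (21) tends to $2|u|$ along even $n$ and to $|u|$ along odd $n$. Along either subsequence, and for $\theta\ne0$, the local likelihood ratio therefore converges to $\exp(\mathsf B(au)-a|u|/2)$, where $\mathsf B$ is a two-sided Brownian motion. Here $a=2$ if $\theta>0$ and $n$ is even, and $a=1$ otherwise. The integral of this process is $1/a$ times a variable with a fixed law.

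For $\beta=0$, the proof of Theorem 2 only uses Assumption 2 and the convergence of the local likelihood ratios. It thus applies along each subsequence. On $K=[-1,1]$, the unique maximizer of the limit (5) is uniform along odd $n$, and proportional to $1+\mathbf 1\{\theta>0\}$ along even $n$. A reference prior would have to coincide with both. ∎
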